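# Optimally Compressed Super-Resolution of Positive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The missing samples of a positive mixture of $p$ complex exponentials can be filled in by a semidefinite program, whose linear matrix inequality may be compressed to reduce its cost. This letter determines how far the compression can go. If $h\ge1$ samples are missing and the first $p+1$ are observed, the smallest compressed inequality that stably recovers every such mixture has dimension exactly $p+\lceil\sqrt{2h+1}\rceil$. This holds for every signal length and every pattern of missing samples, and needs no separation between the sources. Every smaller compression is unstable for almost all source locations. We also give explicit row selections with nearly optimal noise amplification, and apply the results to sparse arrays.

## I. Introduction

Super-resolution is the task of inferring point sources, and hence their whole spectrum, from a few Fourier samples. For positive sources, atomic norm minimization (ANM) does this without any separation condition [2], [3]. Its cost is driven by a linear matrix inequality (LMI) whose dimension is the signal length $N$.

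Ferreira Da Costa and Chi [1] proposed to compress this LMI. Their main theorem asserts that dimension $p+1$ suffices to recover a signal with $p$ sources. As Section II explains, the LMI in that theorem contains only observed samples, so its uniqueness claim holds only when nothing is missing. This leaves open which compressions can recover missing samples.

In this letter, we show that stable recovery of $h$ missing samples requires dimension $p+\lceil\sqrt{2h+1}\rceil$. When the first $p+1$ samples are observed, a single compression of exactly this dimension works for all signals. We also obtain a guarantee for almost all sources under the difference-set hypothesis of [1], and we treat noisy data, whose analysis was left open there.

Compressed programs for sources of arbitrary phase were studied in [4], [5], and small semidefinite lifts of trigonometric moment polytopes in [6]. Qiao and Pal [7] bounded the error of positive semidefinite Toeplitz interpolation with the full LMI. To our knowledge, the minimal dimension was not previously known, even in order of magnitude.

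## II. Problem Formulation and Background

Let $n=N-1$ and $a(\tau)=[1,e^{i2\pi\tau},\dots,e^{i2\pi n\tau}]^\top$. A signal with $p\ge1$ sources is
$$x^\star=\sum_{k=1}^p c_k\,a(\tau_k),\qquad c_k>0,$$
with distinct $\tau_k\in[0,1)$. We write $z_k=e^{i2\pi\tau_k}$. The signal is observed on a set $\Omega\subseteq\{0,\dots,n\}$ containing $0$, and $h=N-|\Omega|$ entries are missing.

Signals and their perturbations lie in $\mathbb R\times\mathbb C^n$. We set $x_{-j}=\overline{x_j}$ and $\mathcal T(x)=(x_{a-b})_{a,b=0}^n$. For $\mathbf M\in\mathbb C^{M\times N}$, the program of [1] is
$$\min_x\ x_0\quad\text{s.t.}\quad x_\Omega=x^\star_\Omega,\quad \mathbf M\mathcal T(x)\mathbf M^{\mathsf H}\succeq0.\tag{C-ANM}$$
It is *tight* at $x^\star$ if $x^\star$ is its only solution. It is *stable* at $x^\star$, with constant $C$, if
$$\|x-x^\star\|_2\le C\|x_\Omega-x^\star_\Omega\|_2\quad\text{whenever}\quad\mathbf M\mathcal T(x)\mathbf M^{\mathsf H}\succeq0.\tag{1}$$
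Since $x_0$ is observed, every feasible point is optimal. Thus (1) says that perturbing the data moves the solutions by at most a proportional amount. Stability implies tightness.

Let $\mathbf P_{\mathcal I}$ select the coordinates in $\mathcal I$, and let $\partial\mathcal I$ be the set of nonnegative differences of $\mathcal I$. Theorem 2 of [1] claims tightness for $\mathbf M=\mathbf P_{\mathcal I}$ when $0\in\mathcal I$, $\partial\mathcal I\subseteq\Omega$ and $|\mathcal I|>p$. Under these hypotheses, the missing entries appear in neither the objective nor the constraints. So $x^\star$ is a solution, but it is unique only if $h=0$. The proof in [1] assumes that a competing solution has a positive atomic decomposition, which the compressed LMI does not ensure.

Like that theorem, our results concern recovery of the whole vector by the convex program. The locations alone can be computed from exact values of $x_0^\star,\dots,x_p^\star$ by root finding [8].

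## III. Main Results

We identify vectors with polynomials of degree at most $n$ and put
$$\langle f,g\rangle_x=\sum_{a,b}f_a\overline{g_b}\,x_{a-b}.$$
This form is unchanged when $f$ and $g$ are multiplied by the same power of $z$. The LMI says that it is positive semidefinite on the row space $V$ of $\mathbf M$. Since $\langle f,g\rangle_{x^\star}=\sum_kc_kf(z_k)\overline{g(z_k)}$, the kernel of $\langle\cdot,\cdot\rangle_{x^\star}$ on $V$ is
$$K=\{f\in V: f(z_1)=\dots=f(z_p)=0\}.$$
The following lemma specializes the standard tangent-cone criterion [9], [10]. It is proved in Appendix A.

**Lemma 1 (Stability criterion).** *(C-ANM) is stable at $x^\star$ if and only if $d=0$ is the only vector with $d_\Omega=0$ and $\langle f,f\rangle_d\ge0$ for all $f\in K$.*

The difficulty is to meet this criterion for all source locations with one small space $V$. Our main theorem, proved in Appendices B and C, gives the least possible dimension.

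**Theorem 2 (Exact compression threshold).** *Let $h\ge1$ and*
$$M^\star=p+\big\lceil\sqrt{2h+1}\,\big\rceil.$$

*(a) Suppose that $\{0,\dots,p\}\subseteq\Omega$. There are a matrix $\mathbf M\in\mathbb C^{M^\star\times N}$ and a constant $C$, depending only on $N,p,\Omega$, such that (C-ANM) is stable with constant $C$ at every signal with at most $p$ sources.*

*(b) Fix any $\Omega\ni0$ and any $\mathbf M\in\mathbb C^{M\times N}$. For almost all $(\tau_1,\dots,\tau_p)$ and all positive amplitudes, stability at $x^\star$ requires $M\ge M^\star$, and tightness at $x^\star$ requires $M^2\ge p^2+2h+1$.*

At $h=0$ the formula gives the dimension $p+1$ of [1]. The constant in (a) is uniform even as sources collide or amplitudes vanish. Giving up stability saves little: by (b), tightness alone needs more than $(M^\star-1)/\sqrt2$ rows, and it needs $(1-o(1))M^\star$ rows when $p=o(\sqrt h)$.

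The matrix in (a) involves a small scaling parameter, and the proof gives no numerical bound on $C$. With more rows, one can instead use explicit selection matrices. For $0\in\mathcal I$, $D=\max\mathcal I$ and $1\le m\le N-D$, define
$$\mathcal S=\big(\mathcal I+\{0,\dots,m-1\}\big)\cup\{0\le j\le n: j\equiv n \ (\mathrm{mod}\ m)\}.\tag{2}$$
This two-level pattern is modeled on nested arrays [11]. The next theorem is proved in Appendix D.

**Theorem 3 (Selection matrices).** *Let $\partial\mathcal I\subseteq\Omega$ and $\mathbf M=\mathbf P_{\mathcal S}$.*

*(a) If $\mathcal I=\{0,\dots,p\}$, then for every $x^\star$ with at most $p$ sources and every $x$ satisfying the LMI,*
$$\|x-x^\star\|_\infty\le4\Big(\frac{17n}{p}\Big)^{2p}\max_{0\le j\le p}|x_j-x_j^\star|.\tag{3}$$
*No matrix $\mathbf M$, including the identity, achieves such a bound with a factor smaller than $(n/p)^{2p}$.*

*(b) If $|\mathcal I|\ge p+2$ and $\gcd\mathcal I=1$, then (C-ANM) is stable for almost all $(\tau_1,\dots,\tau_p)$ and all positive amplitudes.*

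In (a), the choice $m=\lceil\sqrt{N-p}\rceil$ uses at most $p+2\lceil\sqrt{N-p}\rceil-1$ rows. In (b), the choice $m=\lceil\sqrt{N/|\mathcal I|}\rceil$ uses at most $2\sqrt{N|\mathcal I|}+|\mathcal I|+1$ rows. If this $m$ exceeds $N-D$, one appends $m-1$ unobserved entries to the signal, at the cost of at most one more row. We do not claim that the size in (b) is optimal.

## IV. Application: Filling the Holes of a Sparse Array

### A. Exact Recovery with Infinite Snapshots

Consider sensors at positions $\mathcal J\subseteq\{0,\dots,n\}$ with $0,n\in\mathcal J$, receiving $p$ uncorrelated sources in white noise of known power. After the noise power is subtracted, the covariance is $\mathbf P_{\mathcal J}\mathcal T(x^\star)\mathbf P_{\mathcal J}^{\mathsf H}$, where the $c_k$ are the source powers [1]. It reveals $x^\star$ on $\Omega=\partial\mathcal J$, so $h$ counts the holes of the co-array. Theorem 2 gives the following.

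**Corollary 4 (Co-array interpolation).** *If $\partial\mathcal J$ contains $\{0,\dots,p\}$ and has $h\ge1$ holes, the least LMI dimension with which (C-ANM) stably fills the holes for all configurations of $p$ sources is $p+\lceil\sqrt{2h+1}\rceil$.*

**Example 5.** The coprime array $\{0,3,5,6,9,10,12\}$ has holes at $8$ and $11$, so $M^\star=p+3$ for $p\le7$. For a larger instance, take $N=730$ and $p=8$, the largest size tested in [1], but observe only the lags $0,\dots,8$. Then $M^\star=46$. Tightness alone needs at least $39$ rows, and the selection (2) uses $61$.

### B. Recovery from Finitely Many Snapshots

Given an empirical estimate $y$ of $x_\Omega^\star$, the denoiser of [1] minimizes $\frac12\|x_\Omega-y\|_2^2+\lambda x_0$ subject to the compressed LMI, with $\lambda\ge0$.

**Corollary 6 (Denoising).** *If (1) holds, every minimizer $\hat x$ satisfies*
$$\|\hat x-x^\star\|_2\le C\big(\|y-x^\star_\Omega\|_2+\lambda\big).$$

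Indeed, first-order optimality in the direction $x^\star-\hat x$ gives
$$\operatorname{Re}\big[(\hat x_\Omega-y+\lambda e_0)^{\mathsf H}(x^\star_\Omega-\hat x_\Omega)\big]\ge0.$$
Hence $\|\hat x_\Omega-x_\Omega^\star\|_2\le\|y-x_\Omega^\star\|_2+\lambda$, and (1) applies. For $L$ independent, identically distributed snapshots with finite fourth moments and $\lambda=O(L^{-1/2})$, the expected error is therefore $O(L^{-1/2})$.

## V. Conclusions

When the first $p+1$ samples are observed, stable compressed ANM needs exactly $p+\lceil\sqrt{2h+1}\rceil$ rows. Three questions remain open: the best stability constant at this dimension, the exact threshold for tightness alone, and the threshold when some of the first $p+1$ samples are missing.

## Appendix

### A. Proof of Lemma 1

The cone $\mathcal C=\{d:\langle f,f\rangle_d\ge0\ \text{for all } f\in K\}$ is closed, and it contains $x-x^\star$ whenever $x$ satisfies the LMI. If the criterion holds, $\|d_\Omega\|_2$ has a positive minimum over the unit vectors of $\mathcal C$. This gives (1).

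Conversely, let $d\in\mathcal C$ be nonzero with $d_\Omega=0$, and let $\eta>0$. The form of $d+\eta e_0$ is positive definite on $K$. The form of $x^\star$ vanishes on $K\times V$ and is positive definite on a complement of $K$ in $V$. Taking a Schur complement shows that $x^\star+t(d+\eta e_0)$ satisfies the LMI for small $t>0$. Then (1) would give $\|d+\eta e_0\|_2\le C\eta$, which fails as $\eta\to0$. ∎

### B. Proof of Theorem 2(a)

Put $\kappa=\lceil\sqrt{2h+1}\rceil$. We first solve a linear design problem that does not involve the sources. A rescaling then makes this one design work for all sources.

Intervals below are intervals of integers. For finitely supported sequences $g,y$, write
$$\Lambda_t(g,y)=\sum_jy_j\,g_{j+t}.$$

**Lemma 7.** *Let $Y$ be a complex space of dimension $r\ge1$ of sequences supported in $[\mu,\nu]$, with $\mu\ge1$. There is a sequence $g$ supported in $[\mu+r-1,\nu]$ such that $y\mapsto(\Lambda_t(g,y))_{t=0}^{r-1}$ is bijective from $Y$ to $\mathbb C^r$.*

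*Proof.* Choose a basis $y^0,\dots,y^{r-1}$ whose first nonzero entries equal $1$ and occur at positions $\mu_0>\dots>\mu_{r-1}$. The numbers $\mu_l+l$ are nonincreasing, so they lie in $[\mu+r-1,\nu]$. Set $g_e=\theta^{e^2}$ on this interval and $g_e=0$ elsewhere. As $\theta\downarrow0$,
$$\Lambda_t(g,y^l)=O\big(\theta^{(\mu_l+t)^2}\big),\qquad\Lambda_l(g,y^l)=\theta^{(\mu_l+l)^2}(1+O(\theta)).$$
By the rearrangement inequality, the identity is the only permutation $\sigma$ minimizing $\sum_l(\mu_l+\sigma(l))^2$. The diagonal term therefore dominates the determinant, which is nonzero for small $\theta$. ∎

**Lemma 8.** *Let $\mathcal H\subseteq[1,\nu]$ have $h\ge1$ elements. There are polynomials $g_s=z^s+(\text{higher powers})$, $0\le s<\kappa$, of degree at most $\nu$, such that the following hold for $y\in\mathbb C^{\mathcal H}$.*

*(i) $\sum_s\Lambda_s(g_s,y)=0$.*

*(ii) If the equations*
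$$\Lambda_t(g_s,y)=0\quad(0\le t<s),\qquad\operatorname{Re}\Lambda_s(g_s,y)=0\tag{$E_s$}$$
*hold for $s=1,\dots,\kappa-1$, then $y=0$.*

*Proof.* We have
$$\kappa-1\le h\le\Big\lfloor\frac{\kappa^2-1}2\Big\rfloor=\binom\kappa2+\Big\lfloor\frac{\kappa-1}2\Big\rfloor.$$
Split $\mathcal H$, in increasing order, into nonempty blocks $B_1,\dots,B_{\kappa-1}$ as follows. If $h\le\binom\kappa2$, choose any sizes with $1\le|B_s|\le s$. Otherwise take $|B_s|=s$, except that $|B_s|=s+1$ for $h-\binom\kappa2$ of the odd indices $s\le\kappa-2$. Call these indices *long*. In both cases $\min B_s\ge s$. Put $\nu_s=\max B_s$.

For $s\ge1$ we will choose $g_s$ supported in $[s,\nu_s]$, so that $(E_s)$ involves only the blocks $B_1,\dots,B_s$. Group each long index with its successor, and leave the other indices single. By induction over the groups, it suffices to show that the equations of each group have no nonzero solution supported on the blocks of that group.

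*Single or long indices.* Apply Lemma 7 to $Y=\mathbb C^{B_s}$. Perturb the coefficient of $z^s$ slightly if it is zero, and normalize it to $1$. This gives $g_s$ for which $(\Lambda_t(g_s,\cdot))_{0\le t<|B_s|}$ is bijective on $\mathbb C^{B_s}$. If $s$ is single, $(E_s)$ has only the zero solution there. If $s$ is long, its solutions there form a real line $\mathbb R\xi$.

*The successor $r=s+1$ of a long index.* Here $|B_r|=r$. We seek $u$ supported in $[r+1,\nu_r]$ such that

- $(\Lambda_t(u,\cdot))_{t=0}^{r-1}$ is bijective on $\mathbb C^{B_r}$, and
- $(\Lambda_t(u,\cdot))_{t=0}^{r}$ is bijective on $\mathbb C\xi\oplus\mathbb C^{B_r}$.

Lemma 7 achieves each property separately, since $2r-1\ge r+1$ and $s+r\ge r+1$. Each is the nonvanishing of a polynomial in $u$, so some $u$ has both.

For complex $\gamma$ near $0$, there is a unique $y(\gamma)\in\xi+\mathbb C^{B_r}$ with $\Lambda_t(u+\gamma z^r,y(\gamma))=0$ for $0\le t<r$. The function $\phi(\gamma)=\Lambda_r(u+\gamma z^r,y(\gamma))$ is continuous, and $\phi(0)\ne0$. Take $\gamma$ to be a small positive multiple of $\phi(0)$, so that $\operatorname{Re}(\phi(\gamma)/\gamma)>0$. Set $g_r=z^r+u/\gamma$.

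Now let $y$ be supported on $B_s\cup B_r$ and satisfy $(E_s)$ and $(E_r)$. The first system gives $y\in\alpha\xi+\mathbb C^{B_r}$ with $\alpha$ real. The complex equations of the second give $y=\alpha y(\gamma)$. Its real equation reads $\alpha\operatorname{Re}(\phi(\gamma)/\gamma)=0$, so $y=0$. This proves (ii).

Finally, set $g_0=\kappa-\sum_{s\ge1}z^{-s}g_s$. This is a polynomial with constant term $1$, and $\sum_sg_{s,j+s}=0$ for every $j\ge1$. This proves (i). ∎

*a) The matrix.* Apply Lemma 8 with $\nu=n-p$ and $\mathcal H=\{j-p:0\le j\le n,\ j\notin\Omega\}$. The hypothesis on $\Omega$ ensures $\mathcal H\subseteq[1,\nu]$. For small $\epsilon>0$, let the rows of $\mathbf M$ be the $p+\kappa$ polynomials
$$1,\ z,\ \dots,\ z^{p-1},\qquad z^pg_0(\epsilon z),\ \dots,\ z^pg_{\kappa-1}(\epsilon z).\tag{4}$$

Let $\mathcal P$ be the compact set of monic polynomials $P=\sum_l\pi_lz^l$ of degree $p$ with all roots on the unit circle, repetitions allowed. Note that $|\pi_0|=1$. All estimates below are uniform over $P\in\mathcal P$ as $\epsilon\to0$.

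*b) Multiples of $P$ in the row space.* Expand $z^p/P(z)=\sum_{l\ge0}\eta_lz^{-l}$ at infinity, where $\eta_0=1$. The quotient of $z^pg_s(\epsilon z)$ by $P$ is $\hat g_s(\epsilon z)$, where
$$\hat g_{s,e}=\sum_{l\ge0}\eta_l\epsilon^lg_{s,e+l}=g_{s,e}+O(\epsilon)\qquad(e\ge0).$$
The remainder has degree less than $p$, so $P(z)\hat g_s(\epsilon z)\in V$.

Let $G=(g_{s,e})_{0\le s,e<\kappa}$ and $\hat G=(\hat g_{s,e})_{0\le s,e<\kappa}$. The matrix $G$ is unit upper triangular, so $G\hat G^{-1}=I+O(\epsilon)$. Define $\tilde g_s=\sum_t(G\hat G^{-1})_{st}\hat g_t$. Then $\tilde g_s=g_s+O(\epsilon)$, and the first $\kappa$ coefficients of $\tilde g_s$ and $g_s$ agree exactly. The polynomials
$$f_s(z)=\epsilon^{-s}P(z)\,\tilde g_s(\epsilon z)\in V$$
depend continuously on $P$. Their coefficients are $f_{s,a}=\sum_{l=0}^p\pi_l\epsilon^{a-l-s}\tilde g_{s,a-l}$, where coefficients of negative index are zero. Isolating the term $l=p$ gives
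$$f_{s,a}=\epsilon^{a-p-s}\big(g_{s,a-p}+O(\epsilon)\big).\tag{5}$$
Since $\tilde g_t=z^t+(\text{higher powers})$, we also have
$$f_{t,b}=0\ \ (b<t),\qquad f_{t,t}=\pi_0,\qquad f_{t,b}=O(1)\ \ (b>t).\tag{6}$$

*c) No unobserved direction is positive semidefinite.* Let $H(P,d)=(\langle f_s,f_t\rangle_d)_{0\le s,t<\kappa}$. Suppose that $d\ne0$, $d_\Omega=0$ and $H=H(P,d)\succeq0$. Put $y_j=\overline{\pi_0}\,\epsilon^jd_{j+p}$ for $j\in\mathcal H$, and scale $d$ by a positive number so that $\|y\|_2=1$.

Separating positive and negative lags gives $H_{st}=W_{st}+\overline{W_{ts}}$, where, by (5) and (6),
$$W_{st}=\sum_{j\in\mathcal H}d_{j+p}\sum_{b\ge t}f_{s,b+j+p}\overline{f_{t,b}}=\epsilon^{t-s}\big(\Lambda_t(g_s,y)+O(\epsilon)\big).$$
Consequently,
$$H_{ss}=2\operatorname{Re}\Lambda_s(g_s,y)+O(\epsilon),\qquad H_{st}=\epsilon^{t-s}\big(\Lambda_t(g_s,y)+O(\epsilon)\big)\quad(t<s).$$
By Lemma 8(i), $\operatorname{tr}H=O(\epsilon)$. As $H\succeq0$, all its entries are $O(\epsilon)$. The left-hand sides of all the equations $(E_s)$ are therefore $O(\epsilon)$.

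By Lemma 8(ii), these left-hand sides form an injective real-linear map of $y$ that depends on neither $\epsilon$ nor $P$. Its norm on unit vectors is bounded below. This is a contradiction once $\epsilon$ is below a threshold independent of $P$ and $d$. Fix such an $\epsilon$.

*d) Uniform stability.* The set of pairs $(P,d)$ with $P\in\mathcal P$, $\|d\|_2=1$ and $H(P,d)\succeq0$ is compact. By c), $\|d_\Omega\|_2$ has a positive minimum $1/C$ on it. Given $x^\star$ with at most $p$ sources, choose $P\in\mathcal P$ vanishing at all of them. If $x$ satisfies the LMI, then $H(P,x-x^\star)=H(P,x)\succeq0$, and (1) follows. ∎

### C. Proof of Theorem 2(b)

The argument is a dimension count of the kind used for nondegeneracy in semidefinite programming [12]. Discarding dependent rows, assume $\dim V=M$.

Let $r=\min(p,M)$. Choosing points one at a time gives locations at which evaluation $V\to\mathbb C^p$ has rank $r$. Some $r\times r$ minor is thus a nonzero polynomial in $z_1,\dots,z_p$, so $\dim K=M-r$ for almost all locations. Fix such locations. The space $\mathcal D=\{d:d_\Omega=0\}$ has real dimension $2h>0$.

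*a) Stability.* Lemma 1 forces $K\neq\{0\}$, so $r=p$. Suppose that the form of $d+\eta e_0$ vanishes on $K\times K$, with $d\in\mathcal D$ and $\eta\in\mathbb R$. Then the form of $d$ or of $-d$ is positive semidefinite on $K$. Hence $d=0$, and then $\eta=0$. So $\mathcal D\oplus\mathbb Re_0$ embeds in the space of Hermitian forms on $K$, which gives $2h+1\le(M-p)^2$.

*b) Tightness.* Let $\mathcal F$ be the space of Hermitian forms on $V$ that vanish on $K\times V$. It has dimension $r^2$. Suppose that the form of some $d\in\mathcal D$ equals $F+\eta\langle\cdot,\cdot\rangle_{e_0}$ on $V$, with $F\in\mathcal F$. After changing sign, assume $\eta\ge0$. The form of $x^\star$ is positive definite on $V/K$, so $x^\star+td$ is feasible for small $t>0$. Tightness gives $d=0$.

In particular, $\mathcal F$ is not the space of all Hermitian forms. Thus $K\ne\{0\}$, $r=p$ and $\langle\cdot,\cdot\rangle_{e_0}\notin\mathcal F$. Counting dimensions gives $2h+p^2+1\le M^2$. ∎

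### D. Proof of Theorem 3

For each $t\in[0,n]$, some $s\in[0,m-1]$ satisfies $(\mathcal I\cup\{t\})+s\subseteq\mathcal S$. Let the form of $d$ be positive semidefinite on $K$. Suppose that $f,R$ are supported on $\mathcal I$, and that $f$ and $z^t-R$ vanish at the sources. Then $z^sf$ and $z^s(z^t-R)$ belong to $K$. Shift invariance and the Cauchy–Schwarz inequality give
$$|\langle z^t-R,f\rangle_d|^2\le\langle f,f\rangle_d\,\langle z^t-R,z^t-R\rangle_d,\tag{7}$$
with both factors on the right nonnegative.

*a) The bound (3).* If there are fewer than $p$ sources, add arbitrary points $z_k$ on the unit circle. Put
$$d=x-x^\star,\quad\delta=\max_{0\le j\le p}|d_j|,\quad\Pi_j=\prod_{k\le j}(z-z_k),\quad P=\Pi_p.$$
Define $\beta_j(t)=|\langle z^t,\Pi_j\rangle_d|$ and
$$\rho=\max\Big\{2^p\delta,\ \max_{0\le t\le n}\beta_p(t)\Big\},\qquad A=\binom{3n}p=\sum_{j=0}^p\binom nj\binom{2n}{p-j}.$$
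From $\Pi_{j+1}=(z-z_{j+1})\Pi_j$ we get $\beta_j(t)\le\beta_j(t-1)+\beta_{j+1}(t)$. Also $\beta_j(0)\le\rho$ and $\beta_p(t)\le\rho$. Pascal's rule then yields
$$\beta_j(t)\le\binom{t+p-j}{p-j}\rho\le\binom{2n}{p-j}\rho.$$
Taking $j=0$ gives $\|d\|_\infty\le A\rho$.

Write the remainder of $z^t$ modulo $P$ in Newton form, $R=\sum_{j<p}\alpha_j\Pi_j$. The divided difference $\alpha_j$ is a sum of $\binom tj$ monomials in the $z_k$, so $|\alpha_j|\le\binom nj$. Hence $|\langle z^t,R\rangle_d|\le A\rho$, and the coefficients of $R$ have $\ell_1$ norm at most $2^{p-1}A$. With $B=4^pA\delta$, it follows that
$$\langle P,P\rangle_d\le4^p\delta,\qquad|\langle R,P\rangle_d|\le B,\qquad\langle z^t-R,z^t-R\rangle_d\le2A\rho+4^pA^2\delta.$$
Apply (7) with $f=P$ and maximize over $t$. Since $2^p\delta\le B$, we obtain $\rho\le B+\sqrt{2B\rho+B^2}$, so $\rho\le4B$. Thus $\|d\|_\infty\le4^{p+1}A^2\delta$. The estimates $A\le(3en/p)^p$ and $6e<17$ give (3).

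For the lower bound, take
$$x^\star=\sum_{l\text{ odd}}\binom{2p}la(l\theta),\qquad x=\sum_{l\text{ even}}\binom{2p}la(l\theta).$$
For small $\theta>0$, the signal $x^\star$ has $p$ sources, and $x$ satisfies every compressed LMI. Since $x_j-x_j^\star=(1-e^{i2\pi j\theta})^{2p}$, the ratio $|x_n-x_n^\star|/\max_{j\le p}|x_j-x_j^\star|$ tends to $(n/p)^{2p}$ as $\theta\to0$.

*b) General sets $\mathcal I$.* Let $U$ be the space of polynomials supported on $\mathcal I$, and write $v(z)=(z^j)_{j\in\mathcal I}$ and $P=\prod_k(z-z_k)$. We first claim that, for almost all locations,

- the vectors $v(z_1),\dots,v(z_p)$ are independent, and
- there are $f_1,f_2\in U$ with $\deg f_1=D$ and $\gcd(f_1,f_2)=P$.

We use the general position theorem [13, Ch. III, §1]: a general hyperplane meets an irreducible, nondegenerate, possibly singular complex curve of degree $D$ in $\mathbb P^q$, $q\ge2$, in $D$ points, any $q$ of which are linearly independent.

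Since $0\in\mathcal I$ and $\gcd\mathcal I=1$, the map $z\mapsto[v(z)]$ is injective on $\mathbb C\setminus\{0\}$. It therefore parametrizes such a curve, with $q=|\mathcal I|-1\ge p+1$. Hence every $f$ in a nonempty Zariski-open set $U_0\subseteq U$ has $D$ simple roots, any $p+1$ of which give independent vectors $v(z)$.

The tuples $(z_1,\dots,z_p,f)$ with independent $v(z_k)$, $f\in U$ and all $f(z_k)=0$ form a vector bundle over a Zariski-open subset of $\mathbb C^p$. Those with $f\in U_0$ form a nonempty Zariski-open subset of the bundle. Its projection to $\mathbb C^p$ is nonempty and Zariski-open, so it contains almost every point of the torus.

For such a point, pick $f_1\in U_0$ vanishing at the sources. By independence, no other root of $f_1$ is a common zero of the multiples of $P$ in $U$. A generic such multiple $f_2$ avoids all these roots. This proves the claim.

We now check the criterion of Lemma 1. Let $d_\Omega=0$, with the form of $d$ positive semidefinite on $K$. Since $\partial\mathcal I\subseteq\Omega$, this form vanishes on $U\times U$. For each $t$, independence provides $R\in U$ that agrees with $z^t$ at the sources. Then (7) gives $\langle f_l,z^t\rangle_d=0$ for $l=1,2$ and $0\le t\le n$. The linear functional $z^j\mapsto d_j$ therefore annihilates
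$$z^{-n}(u_1f_1+u_2f_2)\qquad\text{whenever }\deg u_1,\deg u_2\le n.$$
By Bézout's identity, every multiple of $P$ of degree at most $n+D$ equals $u_1f_1+u_2f_2$ with $\deg u_2<D-p$. This forces $\deg u_1\le n$. So $(d_j)_{j=-n}^D$ obeys the linear recurrence with characteristic polynomial $P$, and $d_j=\sum_k\gamma_kz_k^j$ on this range.

Finally, $d$ vanishes on $\mathcal I\subseteq\Omega$, and the $v(z_k)$ are independent. All $\gamma_k$ are therefore zero, so $d_j=\overline{d_{-j}}=0$ for $0\le j\le n$. ∎

## References

[1] M. Ferreira Da Costa and Y. Chi, "Compressed super-resolution of positive sources," *IEEE Signal Processing Letters*, vol. 28, 2021; arXiv:2010.10461.

[2] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, pp. 336–354, 2012.

[3] Y. Chi and M. Ferreira Da Costa, "Harnessing sparsity over the continuum: Atomic norm minimization for superresolution," *IEEE Signal Processing Magazine*, vol. 37, no. 2, pp. 39–57, 2020.

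[4] M. Ferreira Da Costa and W. Dai, "Low dimensional atomic norm representations in line spectral estimation," in *Proc. IEEE ISIT*, 2017, pp. 226–230.

[5] A. Cosse, "Compressed super-resolution I: Maximal rank sum-of-squares," arXiv:2001.01644, 2020.

[6] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Sparse sum-of-squares certificates on finite abelian groups," arXiv:1503.01207, 2015.

[7] H. Qiao and P. Pal, "Unified analysis of co-array interpolation for direction-of-arrival estimation," in *Proc. IEEE ICASSP*, 2017.

[8] V. F. Pisarenko, "The retrieval of harmonics from a covariance function," *Geophys. J. R. Astron. Soc.*, vol. 33, pp. 347–366, 1973.

[9] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[10] J. Fadili, T. T. A. Nghia, and T. T. T. Tran, "Sharp, strong and unique minimizers for low complexity robust recovery," arXiv:2111.05444, 2021.

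[11] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Processing*, vol. 58, no. 8, pp. 4167–4181, 2010.

[12] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Math. Programming*, vol. 77, pp. 111–128, 1997.

[13] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Vol. I*. Springer, 1985.
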